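\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\hK}{\widehat{\mathcal K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}[4]{\left[\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right]}

\title{The attainable accuracy of matrix pencils\\ for generalized singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quotient and restricted singular values can be computed from matrix pencils that contain no cross products. This article studies what accuracy such reformulations can guarantee. We show that the distance from a pair $(A,C)$ to the nearest pair with a prescribed $j$th quotient singular value is exactly the maximum, over one scaling parameter, of the modulus of one eigenvalue of a cross product--free Hermitian matrix. Suppose that the singular values of $[A;C]$ lie in $[1/\kappa,1]$, where $\kappa=\infty$ is allowed. Hermitian inertia counts with backward error $\eps$ then give each individual quotient singular value with backward error $O(\min\{\eps\sqrt\kappa,\eps^{2/3}\})$ from one scaling, and $O(\eps)$ from $O(\log\eps^{-1})$ scalings. The latter bound also holds for restricted singular values, up to a chordal error $O(\eps)$. For square pairs of order at least two, no pencil of any size that is a polynomial of bounded degree in the data can guarantee a smaller order than the former bound. Finally, consider $k$ smooth pencils that are fixed in advance and have no spurious eigenvalues near the wanted ones. For square pairs of order at least two, the least possible worst-case growth of the condition number, when each value is taken from the best of the $k$ pencils, is $\kappa^{1/(2k)}$ up to absolute constants.
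\end{abstract}

\noindent\textbf{Key words.} generalized eigenvalue problem, augmented matrix, quotient singular value decomposition, restricted singular value decomposition, backward error, condition number, inertia.

\smallskip
\noindent\textbf{AMS subject classification.} 65F15; 65F35; 15A18; 15A22.

\section{Introduction}\label{sec:int}

Let $A\in\F^{p\times q}$, $B\in\F^{p\times m}$, and $C\in\F^{n\times q}$, where $\F$ is $\mathbb R$ or $\mathbb C$. The restricted singular values $\sigma$ of $(A,B,C)$ \cite{Zha91}, which for $B=I$ are the quotient singular values of $(A,C)$ \cite{PS81}, appear as the eigenvalues $\pm\sigma$ of
\begin{equation}\label{eq:aug}
 \begin{bmatrix}0&A\\A^*&0\end{bmatrix}
 -\lambda\begin{bmatrix}BB^*&0\\0&C^*C\end{bmatrix}.
\end{equation}
The cross products in this pencil square condition numbers. Zwaan \cite{Zwa19} removed them by passing to
\begin{equation}\label{eq:free}
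 \begin{bmatrix}0&A&0&0\\A^*&0&0&0\\0&0&I&0\\0&0&0&I\end{bmatrix}
 -\lambda\begin{bmatrix}0&0&B&0\\0&0&0&C^*\\B^*&0&0&0\\0&C&0&0\end{bmatrix},
\end{equation}
whose eigenvalues include the four numbers $\pm\sqrt{\pm\sigma}$. In his experiments, a geometric mean of these four was almost as accurate as the output of dense methods. This raises the question whether \eqref{eq:free}, or any other pencil, turns a stable eigensolver into a stable method for generalized singular values.

Huang and Jia \cite{HJ19} analyze two pencils of the type \eqref{eq:aug} for pairs, and show how to choose between them when $A$ or $C$ is well conditioned. Iterative methods for large pairs include \cite{HJ20,Shan26}. Dense methods \cite{BD93,CDD00,Drm00,Zwa20} transform the data, which destroys sparsity, and those for triplets need rank decisions or a nonsingular factor. Sun \cite{Sun83}, Paige \cite{Pai84}, and Li \cite{Li93} give perturbation bounds for quotient singular values, and Sun \cite{Sun00} studies condition numbers and backward errors. Comparisons between a problem and its pencils have been made for matrix polynomials \cite{HMT06} and for resultant methods \cite{NT16}. We are not aware of a lower bound that covers arbitrary pencils for generalized singular values.

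This article shows that the answer is no for a single pencil, and yes for a short list of scaled Hermitian matrices. Let $M=[A;C]$ have its singular values in $[1/\kappa,1]$, and let $\eps$ be the backward error of the solver. There are four main results.
\begin{enumerate}
\item The distance from $M$ to the nearest pair whose $j$th quotient singular value is $\tau\in(0,\infty)$ equals the maximum over $t\ge0$ of the modulus of the $(n+j)$th largest eigenvalue of
\begin{equation}\label{eq:KQ}
 \cK_t(\tau)=\begin{bmatrix}-t\tau I&0&A\\0&t\tau^{-1}I&C\\A^*&C^*&0\end{bmatrix}
\end{equation}
(Theorem~\ref{thm:dist}). This determines the exact range of each value under perturbations of any given norm.

\item Inertia counts for $k$ values of $t$ give each quotient singular value with a backward error of at most $4\eps\min\{\kappa^{1/(2k)},\eps^{-1/(2k+1)}\}$ (Theorem~\ref{thm:qstab}). This is at most $8\eps$ for $k=\lceil\frac12\log_2\eps^{-1}\rceil$, whatever the ranks. For triplets of norm at most one, $O(\log\eps^{-1})$ scalings give backward error $2\eps$ and an additional chordal error $4\eps$ (Theorem~\ref{thm:rstab}). In both cases the perturbation of the data may depend on $j$.

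\item The order $\min\{\eps\sqrt\kappa,\eps^{2/3}\}$ obtained for $k=1$ is unavoidable for square pairs of order at least two. It occurs for every pencil, of any size, that is a polynomial of bounded degree in the data, and averaging eigenvalues does not remove it (Theorem~\ref{thm:barrier} and Corollary~\ref{cor:barrier}).

\item Let each value be read from the best of $k$ smooth pencils, fixed in advance and without spurious eigenvalues near the wanted ones. For square data of order at least two, the least worst-case growth of the condition number is $\kappa^{1/(2k)}$, up to absolute constants. Explicit cross product--free pencils attain it. A version for triplets has $\kappa$ replaced by a product of two such bounds (Theorem~\ref{thm:cond}).
\end{enumerate}
The idea of scaling the identity block of an augmented matrix is Bj\"orck's \cite{Bjo67}, and solving one eigenvalue problem at several scales is familiar from matrix polynomials \cite{GS09}.

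Section~\ref{sec:inertia} relates scaling to inertia for general Hermitian block matrices. Sections~\ref{sec:qsvd} and~\ref{sec:rsvd} apply this to pairs and to triplets. The lower bounds follow in Sections~\ref{sec:single} and~\ref{sec:cond}, and Section~\ref{sec:tree} extends the second of them to longer products. Section~\ref{sec:con} lists what remains open.

All norms are Euclidean or spectral. We write $\mu_r(H)$ for the $r$th largest eigenvalue of a Hermitian matrix $H$, $\preceq$ for the semidefinite order, and $s_{\min}(M)=\min_{\|x\|=1}\|Mx\|$. The chordal metric is $\chi(\sigma,\tau)=|\sigma-\tau|/\sqrt{(1+\sigma^2)(1+\tau^2)}$. We use Weyl's inequalities, interlacing, and the additivity of inertia over Schur complements without comment. We also use Ostrowski's theorem \cite[Sec.~4.5]{HJ13}: if $D$ is real diagonal and $\Lambda^{-1}I\preceq D^2\preceq\Lambda I$, then $\mu_r(DHD)=\theta\mu_r(H)$ for some $\theta\in[\Lambda^{-1},\Lambda]$.

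\section{Scaling and inertia}\label{sec:inertia}

Let $G$ and $H$ be Hermitian, and consider
\begin{equation}\label{eq:K}
 \cK_t=\begin{bmatrix}tG&S\\S^*&t^{-1}H\end{bmatrix}=D_t\cK_1D_t,
 \qquad D_t=\diag(t^{1/2}I,t^{-1/2}I),\quad t>0.
\end{equation}
The sign of $\mu_r(\cK_t)$ does not depend on $t$, but its modulus does. We want to know how far $S$ must move before this eigenvalue vanishes. Hu and Qiu \cite{HQ98}, and later Overton and Van Dooren \cite{OV05}, reduced the search for the smallest off-diagonal perturbation that makes a Hermitian matrix singular to an optimization in one parameter. Here we need to prescribe the index $r$ as well.

The following lemma is the S-lemma when $r=1$. It is closely related to results on higher rank numerical ranges \cite{LS08} and real perturbation values \cite{BRQ98}, and we include a proof that covers both fields.

\begin{lemma}\label{lem:forms}
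Let $H_0$ and $H_1$ be Hermitian matrices over $\F$ with $\mu_r(H_0+tH_1)\ge0$ for all $t>0$. Then both are positive semidefinite on a common subspace of dimension $r$.
\end{lemma}
\begin{proof}
We may add $\delta I$, and a Hermitian matrix of norm less than $\delta$, to each $H_i$. Indeed, the subspaces of dimension $r$ form a compact set, so we can let $\delta\to0$ at the end. Hence, assume that $\mu_r(H_0+tH_1)>0$ for all $t>0$, that $H_0$ and $H_1$ are nonsingular, and that $\det(H_0+tH_1)$ has simple roots. Null vectors for two roots $t$ and $t'$ are orthogonal in both forms unless $t'=\bar t$. One congruence therefore splits the pair into $1\times1$ blocks $(a_i,b_i)$ for the real roots and $2\times2$ blocks for the conjugate pairs. It suffices to find $r$ nonzero vectors, supported on disjoint sets of blocks, on which both forms are nonnegative.

In a $2\times2$ block every nontrivial real combination of the two matrices is nonsingular. It is connected to its negative through such combinations, so it is indefinite. Thus the block contributes one positive eigenvalue for every $t$. We can make the block real by diagonalizing $H_0$ and changing a phase, and then choose a real basis in which $H_0=\mm0110$. Some $H_1-hH_0$ is now diagonal and indefinite, so both forms are nonnegative on one of the basis vectors.

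A block with $a_i,b_i>0$ also contributes one positive eigenvalue and one vector, and a block with $a_i,b_i<0$ contributes neither. In the remaining blocks $a_i+tb_i$ changes sign at some $t_i>0$. Call such a block rising if $b_i>0$ and falling if $b_i<0$. If $i$ is rising, $j$ is falling, and $t_i<t_j$, then the two forms take the values $b_i|b_j|(t_j-t_i)>0$ and $0$ on $|b_j|^{1/2}e_i+b_i^{1/2}e_j$.

Let $t$ increase from zero, and match each falling block with an earlier unmatched rising block whenever there is one. Take $t_*$ just after the last unmatched falling block, or just after zero if there is none. The rising blocks before $t_*$ are all matched with falling blocks before $t_*$, and the falling blocks after $t_*$ are all matched with rising blocks after $t_*$. These are exactly the rising and falling blocks that are positive at $t_*$. So we obtain as many vectors as $H_0+t_*H_1$ has positive eigenvalues, which is at least $r$.
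\end{proof}

\begin{theorem}\label{thm:inertia}
For the matrices \eqref{eq:K} and every index $r$,
\[
 \min\Big\{\|\Delta\|:\ \mu_r\Big(\cK_1+\mm0\Delta{\Delta^*}0\Big)=0\Big\}
 =\sup_{t>0}|\mu_r(\cK_t)|,
\]
where $\Delta$ has entries in $\F$ and the minimum of the empty set is $\infty$.
\end{theorem}
\begin{proof}
The congruence with $D_t$ leaves $\Delta$ unchanged, so Weyl's inequality shows that the left side is at least the right side. For the converse, call the supremum $\eta$ and suppose that $0<\eta<\infty$. After negating the matrix and reversing the index if necessary, we have $-\eta\le\mu_r(\cK_t)<0$ for all $t$. Partition $z=(z_1,z_2)$ as in \eqref{eq:K}, let $w$ have the length of $z_1$, and define the forms
\[
 h_0(z,w)=z^*\cK_1z+2\eta\re z_1^*w,\qquad h_1(z,w)=\eta(\|z_2\|^2-\|w\|^2).
\]
On the subspace $w=z_1/t$ we have
\[
 h_0+th_1=z^*\cK_1z+\eta t^{-1}\|z_1\|^2+\eta t\|z_2\|^2=z^*D_t^{-1}(\cK_t+\eta I)D_t^{-1}z .
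\]
Hence, $h_0+th_1$ has at least $r$ nonnegative eigenvalues. Lemma~\ref{lem:forms} gives a subspace of dimension $r$ on which $h_0\ge0$ and $\|w\|\le\|z_2\|$. On this subspace $w=Zz_2$ for a contraction $Z$, which we extend by zero, and the map $(z,w)\mapsto z$ is injective. The inequality $h_0\ge0$ now says that the $r$th eigenvalue is nonnegative for $\Delta=\eta Z$. By continuity it vanishes for $\Delta=\theta\eta Z$ with some $\theta\in[0,1]$.
\end{proof}

In our applications $S$ holds the data, and $G$ and $H$ are diagonal with entries of the form $-a\tau$ or $a/\tau$, where $a\ge0$ and $\tau>0$ is a trial value. We assume this for the rest of the section. Then $\mu_r(\cK_t(\tau))$ is nonincreasing in $\tau$. Large diagonal entries $k_{ii}$ would amplify the errors of a solver, so we compute with
\[
 \hK_t(\tau)=\Omega\,\cK_t(\tau)\,\Omega,\qquad
 \Omega=\diag\big(\max\{1,|k_{ii}|\}^{-1/2}\big).
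\]
This matrix has the same sparsity and inertia as $\cK_t(\tau)$, and its norm is at most $1+\|S\|$.

\begin{lemma}\label{lem:cap}
Let $0<\eps<1$ and $T\subseteq(0,\infty)$, and suppose that
\begin{equation}\label{eq:accept}
 |\mu_r(\hK_t(\tau))|\le\eps\quad\text{for all }t\in T .
\end{equation}
Then there is a $\tau'$ between $\tau_-=(1-\eps)\tau$ and $\tau_+=\tau/(1-\eps)$ such that $|\mu_r(\cK_t(\tau'))|\le\eps$ for all $t\in T$.
\end{lemma}
\begin{proof}
From $\Omega^{-2}\preceq I+\diag(|k_{ii}|)$ we get
\[
 \cK_t(\tau)+\eps\Omega^{-2}\preceq\cK_t(\tau_-)+\eps I,\qquad
 \cK_t(\tau_+)-\eps I\preceq\cK_t(\tau)-\eps\Omega^{-2}.
\]
Since $\cK_t(\tau)\pm\eps\Omega^{-2}$ is congruent to $\hK_t(\tau)\pm\eps I$, it follows that $\mu_r(\cK_t(\tau_-))\ge-\eps$ and $\mu_r(\cK_t(\tau_+))\le\eps$. The signs of these two eigenvalues do not depend on $t$. Take $\tau'=\tau_-$ if the first is nonpositive, $\tau'=\tau_+$ if the second is nonnegative, and a zero between them otherwise.
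\end{proof}

Condition \eqref{eq:accept} is the natural stopping rule for bisection. An \emph{inertia routine of accuracy $\eps$} returns the inertia of its input plus a Hermitian matrix $E$ with $\|E\|\le\eps/2$, where $E$ includes the errors made in forming the input. For inputs of bounded norm, every backward stable Hermitian eigensolver is such a routine with $\eps$ proportional to the unit roundoff. See \cite{DCT15} for inertia counts of sparse matrices.

To test $\tau$, we apply the routine to $\hK_t(\tau)\mp\frac\eps2I$ for all $t$ in a finite set $T$. If it reports at least $r$ positive eigenvalues for the first shift, then $\mu_r(\cK_1(\tau))>0$. If it reports fewer than $r$ nonnegative eigenvalues for the second shift, then $\mu_r(\cK_1(\tau))<0$. If neither happens for any $t$, then \eqref{eq:accept} holds. By \emph{bisection with the scales $T$} we mean testing $\eps$ and $1/\eps$, and then bisecting in $\log\tau$. For $\eps\le\frac12$ it ends after $O(\log\eps^{-1})$ tests, in one of the following ways.
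\begin{enumerate}
\item[(a)] It returns a $\tau\in[\eps,1/\eps]$ that satisfies \eqref{eq:accept}.
\item[(b)] It returns a $\tau$ within a factor $1-\eps$ of a zero of $\mu_r(\cK_1(\cdot))$.
\item[(c)] It returns $0$ because $\mu_r(\cK_1(\eps))<0$, or $\infty$ because $\mu_r(\cK_1(1/\eps))>0$.
\end{enumerate}

\section{The quotient singular value decomposition}\label{sec:qsvd}

We use a definition of the ordered values that needs no assumption on the rank of $M=[A;C]$.

\begin{definition}
Let $1\le j\le q$. A number $\tau\in[0,\infty]$ is a \emph{$j$th quotient singular value} of $(A,C)$ if $\mu_j(A^*\!A-\tau^2C^*C)=0$, where the matrix is read as $-C^*C$ for $\tau=\infty$. The \emph{backward error} $d_j(\tau)$ is the least norm of a perturbation of $M$ after which this holds.
\end{definition}

If $M$ has full column rank, then the decomposition of Paige and Saunders \cite{PS81} shows that this is the usual $j$th largest value. Otherwise there are trivial pairs $(0,0)$, and the definition allows them to take any value before the list is sorted. The value $\infty$ always qualifies for $j\le q-n$, and $0$ always qualifies for $j>p$. So only the indices $q-n<j\le p$ require computation.

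The matrix \eqref{eq:KQ} is of the form \eqref{eq:K} with $S=M$, $G=\diag(-\tau I_p,\tau^{-1}I_n)$, and $H=0$. Its Schur complement with respect to $tG$ is $(A^*\!A-\tau^2C^*C)/(t\tau)$. Hence, $\mu_{n+j}(\cK_t(\tau))$ has the sign of $\mu_j(A^*\!A-\tau^2C^*C)$ for $t>0$. In this section we put $r=n+j$ and $f(t)=|\mu_r(\cK_t(\tau))|$.

\begin{theorem}\label{thm:dist}
For every pair $(A,C)$, every $1\le j\le q$, and every $\tau\in(0,\infty)$,
\[
 d_j(\tau)=\max_{t\ge0}\,|\mu_{n+j}(\cK_t(\tau))| .
\]
If $d=d_j(\tau)>0$, then every maximizer $t_*$ satisfies $s_{\min}(M)^2\le t_*^2+d^2\le\|M\|^2$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:inertia} gives $d_j(\tau)=\sup_{t>0}f(t)$. For fixed $\eta>0$ and large $t$, the Schur complement $\pm\eta I-M^*(tG\pm\eta I)^{-1}M$ is definite. Then $\cK_t+\eta I$ has $n+q$ positive eigenvalues and $\cK_t-\eta I$ has $n$. Thus $f(t)\to0$ as $t\to\infty$, and the supremum is attained in $[0,\infty)$.

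Let $d>0$. If $t_*=0$, then $d$ is a singular value of $M$, and the bounds follow. Otherwise $\mu_r(\cK_t)$ has a local extremum $\mu=\pm d$ at $t_*$. Its one-sided derivatives are eigenvalues of the compression of $\diag(G,0)$ to the eigenspace, so this compression is not definite. Hence, there is an eigenvector $(w,x)$ with
\[
 t_*Gw+Mx=\mu w,\qquad M^*w=\mu x,\qquad w^*Gw=0 .
\]
These equations give $\mu\|w\|^2=w^*Mx=\mu\|x\|^2$, so we can take $\|w\|=\|x\|=1$. Since $G^2=I+(\tau^{-1}-\tau)G$, we also have $\|Gw\|=1$. Therefore $\|Mx\|^2=\|\mu w-t_*Gw\|^2=d^2+t_*^2$.
\end{proof}

\begin{corollary}
The finite positive $j$th quotient singular values of all pairs within distance $\eta$ of $M$ form the interval
$\{\tau:\ |\mu_{n+j}(\cK_t(\tau))|\le\eta\text{ for all }0\le t\le\|M\|\}$.
\end{corollary}

The set is an interval because the eigenvalue is monotone in $\tau$. To replace the maximum by finitely many scales, we must control $f$ below the smallest of them.

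\begin{lemma}\label{lem:tail}
Let $q-n<j\le p$, $s>0$, and $e=f(s)$. Then $tf(t)\le se$ and $f(t)^2\le e^2+es$ for $0\le t\le s$.
\end{lemma}
\begin{proof}
The first bound is Ostrowski's theorem. For the second, we may assume that $e>0$, and we put $\eta=(e^2+es)^{1/2}$. The first bound gives $f(t)\le\eta$ if $t\ge es/\eta$, so let $t<es/\eta\le\eta$.

Negating $\cK_t$ replaces $r$ by $p+q+1-j$, and both indices are at most $p+n$. Hence, we may assume that $\mu_r(\cK_s)=-e$, that $r\le p+n$, and that $G$ has the eigenvalues $g>0$ and $-1/g$. We must show that $\cK_t+\eta I$ has $r$ nonnegative eigenvalues. If $g\ge1$, then its leading block $tG+\eta I$ is positive semidefinite of order $p+n$, and we are done. If $g<1$, we eliminate the trailing blocks of $\cK_t+\eta I$ and $\cK_s+eI$. Up to positive factors, the Schur complements are
\[
 \eta tG+\eta^2I-MM^*\quad\text{and}\quad esG+e^2I-MM^* .
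\]
Their difference $esI-(es-\eta t)G$ is positive semidefinite. So $\cK_t+\eta I$ has at least as many nonnegative eigenvalues as $\cK_s+eI$, which has at least $r$.
\end{proof}

\begin{theorem}\label{thm:qstab}
Suppose that $\|M\|\le1$ and $s_{\min}(M)\ge1/\kappa$, where $1\le\kappa\le\infty$. Let $0<\eps\le\frac12$, $k\ge1$, and
\[
 \Lambda=\min\{\kappa^{1/(2k)},\eps^{-1/(2k+1)}\},\qquad
 T=\{\Lambda^{-1},\Lambda^{-3},\dots,\Lambda^{1-2k}\}.
\]
If $q-n<j\le p$, then every $\tau$ that satisfies \eqref{eq:accept} with $r=n+j$ has
\[
 d_j(\tau)\le4\Lambda\eps .
\]
The same bound holds for the output of bisection with the scales $T$. In particular, $k=\lceil\frac12\log_2\eps^{-1}\rceil$ gives $d_j(\tau)\le8\eps$ without any assumption on $s_{\min}(M)$.
\end{theorem}
\begin{proof}
Suppose first that $\tau$ and $\tau'$ are within a factor $1-\eps$ of each other. A pair with $j$th value $\tau'$ becomes a pair with $j$th value $\tau$ when we multiply one of its two matrices by a suitable number in $[1-\eps,1]$. Therefore
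\begin{equation}\label{eq:rescale}
 d_j(\tau)\le d_j(\tau')+\eps .
\end{equation}

Now assume \eqref{eq:accept} and take $\tau'$ from Lemma~\ref{lem:cap}. Let $f$, $d=d_j(\tau')$, and $t_*$ belong to $\tau'$, and suppose that $d>\Lambda\eps$. Put $s=\Lambda^{1-2k}$ and $e=f(s)\le\eps$. Every $t\in[s,1]$ is within a factor $\Lambda$ of a member of $T$, and so has $f(t)\le\Lambda\eps$. Since $t_*\le1$, it follows that $t_*<s$. Put $\omega=\max\{1/\kappa,d\}$. Theorem~\ref{thm:dist} and Lemma~\ref{lem:tail} give
\[
 d^2\omega^2\le d^2t_*^2+d^4\le e^2s^2+e^2(e+s)^2\le2e^2(e+s)^2 .
\]
The number $\Lambda^{-2k}$ equals $1/\kappa$ or $\Lambda\eps$, so $s\le\Lambda\omega$. Also $e\le\omega$. Hence, $d\le\sqrt2(1+\Lambda)\eps$. In all cases $d\le2\sqrt2\Lambda\eps$, and \eqref{eq:rescale} proves the first claim. This covers outcome (a) of the bisection.

Outcome (b) follows from \eqref{eq:rescale}. In outcome (c), either $\|Ax\|\le\eps\|x\|$ on a subspace of dimension $q-j+1$, or $\|Cx\|\le\eps\|x\|$ on a subspace of dimension $j$. Setting the matrix to zero on that subspace gives $d_j(0)\le\eps$ or $d_j(\infty)\le\eps$, respectively. The last choice of $k$ gives $\Lambda\le2$.
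\end{proof}

\section{The restricted singular value decomposition}\label{sec:rsvd}

For triplets we define the ordered values through \eqref{eq:aug}.

\begin{definition}
Let $1\le j\le\min\{p,q\}$, and let $g(\tau)$ be the $j$th largest eigenvalue of the Hermitian matrix \eqref{eq:aug} at $\lambda=\tau$. A number $\tau\in(0,\infty)$ is a \emph{$j$th restricted singular value} of $(A,B,C)$ if $g(\tau)=0$. So is $0$ if $g\le0$ on $(0,\infty)$, and so is $\infty$ if $g\ge0$ on $(0,\infty)$.
\end{definition}

The restricted singular value decomposition reduces \eqref{eq:aug} by congruence to blocks of order at most two \cite[Sec.~5]{Zwa19}, with one positive eigenvalue for each restricted singular value above $\tau$. If $[A\;B]$ has full row rank and $[A;C]$ has full column rank, the definition therefore gives the usual $j$th largest value.

We now take \eqref{eq:K} with $S=\mm ABC0$, $G=\diag(0_p,\tau^{-1}I_n)$, and $H=\diag(0_q,\tau^{-1}I_m)$; that is,
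\begin{equation}\label{eq:KR}
 \cK_t(\tau)=\begin{bmatrix}0&0&A&B\\0&t\tau^{-1}I&C&0\\A^*&C^*&0&0\\B^*&0&0&(t\tau)^{-1}I\end{bmatrix}.
\end{equation}
Eliminating the two identity blocks of $\cK_1(\tau)$ leaves \eqref{eq:aug} at $\lambda=\tau$. Hence, $\mu_r(\cK_t(\tau))$ has the sign of $g(\tau)$ for $r=m+n+j$. Theorem~\ref{thm:inertia} again gives an exact distance, but its perturbations may fill in the zero block of $S$. The next theorem trades that block for a small chordal error.

\begin{theorem}\label{thm:rstab}
Let $A$, $B$, and $C$ have norms at most one and arbitrary ranks. Let $0<\eps\le\frac14$ and $T=\{4^i:\ i\in\mathbb Z,\ |i|\le\lceil\frac32\log_2\eps^{-1}\rceil\}$. Let $\tau$ be the output of bisection with the scales $T$ for \eqref{eq:KR} and $r=m+n+j$. Then there are perturbations of $A$, $B$, and $C$, each of norm at most $2\eps$, such that the perturbed triplet has a $j$th restricted singular value $\widetilde\tau$ with $\chi(\tau,\widetilde\tau)\le4\eps$.
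\end{theorem}
\begin{proof}
In outcomes (b) and (c), the unperturbed triplet has a $j$th value within chordal distance $\eps$ of $\tau$. So assume that $\tau\in[\eps,1/\eps]$ satisfies \eqref{eq:accept}. We claim that
\begin{equation}\label{eq:allt}
 |\mu_r(\hK_t(\tau))|\le2\eps\quad\text{for all }t>0 .
\end{equation}
The matrix $\hK_t$ arises from $\cK_1$ by a diagonal congruence whose squared entries are $t$, $\min\{t,\tau\}$, $t^{-1}$, and $\min\{t^{-1},\tau\}$. Every $t$ between $\min T$ and $\max T$ is within a factor two of a member of $T$, so Ostrowski's theorem proves \eqref{eq:allt} in this range.

For $t\ge\max T\ge\eps^{-3}$, the only blocks of $\hK_t$ that depend on $t$ are $(\tau/t)^{1/2}C$, its adjoint, and $(t\tau)^{-1}I$. Their scalar factors lie in $[0,\eps]$, and they occupy different block rows and columns. Thus $\|\hK_t-\hK_{\max T}\|\le\eps$. The range $t\le\min T$ is symmetric, with $B$ in place of $C$. This proves \eqref{eq:allt}.

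Lemma~\ref{lem:cap} gives a $\tau'$ with $\chi(\tau,\tau')\le2\eps$ and $\sup_t|\mu_r(\cK_t(\tau'))|\le2\eps$. By Theorem~\ref{thm:inertia}, there is a matrix $\mm{\widetilde A}{\widetilde B}{\widetilde C}{\widetilde D}$ within $2\eps$ of $S$ for which the corresponding matrix $\widetilde\cK=\widetilde\cK_1(\tau')$ has $\mu_r(\widetilde\cK)=0$. For real $\nu$, let $\mathcal N(\nu)$ be the matrix \eqref{eq:KR} of $(\widetilde A,\widetilde B,\widetilde C)$ with both identity blocks weighted by $\nu$. Since $\|\widetilde D\|\le2\eps$,
\[
 \mathcal N(1/\tau'-2\eps)\preceq\widetilde\cK\preceq\mathcal N(1/\tau'+2\eps).
\]
So $\mu_r(\mathcal N(\nu))=0$ for some $\nu$ with $|\nu-1/\tau'|\le2\eps$. If $\nu>0$, take $\widetilde\tau=1/\nu$. Otherwise $\mu_r(\mathcal N(\cdot))\ge0$ on $(0,\infty)$, and we take $\widetilde\tau=\infty$. In both cases $\chi(\tau',\widetilde\tau)\le|1/\tau'-1/\widetilde\tau|\le2\eps$.
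\end{proof}

The methods of Theorems~\ref{thm:qstab} and~\ref{thm:rstab} use $O(\log^2\eps^{-1})$ inertia counts per value. They make no rank decisions, and the matrices that they form contain only scalar multiples of the data and of identities.

\section{The backward error of a single pencil}\label{sec:single}

Removing cross products does not by itself improve the worst case. Take $A=\diag(0,2\rho)$, $B=I$, and $C=\diag(1,\rho)$ with small $\rho>0$. At $\lambda=1$, the pencil \eqref{eq:free} maps $(2\rho e_2,e_2,2\rho e_2,\rho e_2)$ to a vector of norm $3\rho^2$. Yet it takes a perturbation of order $\rho$ to make $1$ a quotient singular value. So a solver with backward error $\eps$ may return a value with backward error of order $\sqrt\eps$.

Theorem~\ref{thm:qstab} with $k=1$ improves this to $\min\{\eps\sqrt\kappa,\eps^{2/3}\}$, by giving the identity blocks the weight $\max\{\kappa^{-1/2},\eps^{1/3}\}$. The test pairs in \cite{Zwa19} have $\|M\|=\kappa^{1/2}$, so their identity blocks happen to carry the relative weight $\kappa^{-1/2}$. We now show that no other matrix does better.

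Let $\Gamma_\ell\ge1$ be a constant such that $|P(i\zeta)-P(0)|\le\Gamma_\ell\zeta$ for $0\le\zeta\le1$ and all polynomials $P$ of degree at most $\ell$ that are bounded by one on $[-\frac12,\frac12]$. It exists because these polynomials form a bounded set in a space of finite dimension. By considering $u^*Pv$ for unit vectors $u$ and $v$, we get the same bound for matrix polynomials of any order.

\begin{theorem}\label{thm:barrier}
Let $p=n=q\ge2$, $3\le\kappa\le\infty$, $0<\eps<1$, and $\ell\ge1$. There are a real pair $M_0$, with $\|M_0\|\le1$ and $s_{\min}(M_0)\ge1/\kappa$, and a number $\tau\in(1,\frac54]$ with the following two properties.
\begin{enumerate}
\item At $M_0$ we have $d_j(\tau)\ge\min\{\eps\sqrt\kappa,\eps^{2/3}\}/(42\Gamma_\ell)$ for every $j$.
\item Let $\mathcal L(M)$ be a square matrix of any order whose entries are polynomials of degree at most $\ell$ in the real and imaginary parts of $M$. Suppose that $\|\mathcal L(M)\|\le1$ for $\|M\|\le1$, and that $\mathcal L(M)$ is singular whenever $M$ has full column rank and has the quotient singular value $\tau$. Then $s_{\min}(\mathcal L(M_0))\le\eps$.
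\end{enumerate}
\end{theorem}
\begin{proof}
Put
\[
 \rho=\max\{3/\kappa,\eps^{2/3}\},\quad h=\frac{\eps}{4\Gamma_\ell\sqrt\rho},\quad g=\frac{2h}\rho,\quad \tau=1+h,\quad b=1+g .
\]
Then $\rho\le1$ and $2h\le g\le\frac12$. Let $M(a,z)$ be the pair
\[
 A=\tfrac13\diag\Big(\mm az0{b\rho},\,0_{q-2}\Big),\qquad C=\tfrac13\diag(1,\rho,I_{q-2}),
\]
and let $M_0=M(1,0)$. We have $s_{\min}(M_0)\ge\rho/3\ge1/\kappa$, and $\|M(1,z)\|\le1$ for $|z|\le\frac12$.

At $M_0$, the function $\|Ax\|-\tau\|Cx\|$ is at least $h/3$ for $x=e_2$, and at most $-h/3$ for unit vectors $x\perp e_2$. A perturbation of norm less than $h/6$ preserves these signs, because $\sqrt{1+\tau^2}<2$. The perturbed matrix $A^*\!A-\tau^2C^*C$ is then positive on a line and negative definite on a hyperplane, so it is nonsingular. Hence, $d_j(\tau)\ge h/6$ for every $j$, which gives the first property.

For real $a$ and $z$, the pair $M(a,z)$ has the quotient singular value $\tau$ exactly when
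\begin{equation}\label{eq:conic}
 \rho^2(a^2-\tau^2)(b^2-\tau^2)=\tau^2z^2 .
\end{equation}
Since $b>\tau$, this is a nondegenerate hyperbola. The polynomial $\det\mathcal L(M(a,z))$ in $(a,z)$ vanishes at infinitely many points of this irreducible conic, and so it vanishes at all of its complex points. One of these is $(1,i\zeta)$, where $\zeta>0$ and
\[
 \zeta^2=\rho^2(1-\tau^{-2})(b^2-\tau^2)\le\rho^2\cdot2h\cdot3g=12\rho h^2\le(\eps/\Gamma_\ell)^2 .
\]
Let $P$ be the matrix polynomial with $P(z)=\mathcal L(M(1,z))$ for real $z$. Then $P(i\zeta)$ is singular, and $\|P(i\zeta)-\mathcal L(M_0)\|\le\Gamma_\ell\zeta\le\eps$.
\end{proof}

\begin{corollary}\label{cor:barrier}
Let $\cA(M)$ and $\cB(M)$ be square matrix polynomials of degree at most $\ell$ as above, with norms at most one for $\|M\|\le1$. Suppose that each of the matrices $\cA-\phi_1(\sigma)\cB$, \dots, $\cA-\phi_s(\sigma)\cB$ is singular whenever $\sigma\in(0,\infty)$ is a quotient singular value of a pair of full column rank. Then one perturbation of $\cA(M_0)$ and $\cB(M_0)$, of norm at most $\eps$ in each, makes the pencil singular at all of $\phi_1(\tau)$, \dots, $\phi_s(\tau)$.
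\end{corollary}
\begin{proof}
Replace $z=0$ by $z=i\zeta$ in the polynomials $\cA(M(1,z))$ and $\cB(M(1,z))$, and apply the argument for \eqref{eq:conic} to each of the $s$ determinants.
\end{proof}

For \eqref{eq:free}, all four numbers $\pm\sqrt{\pm\tau}$ are thus eigenvalues of the same perturbed pencil, and their geometric mean again yields $\tau$.

Theorems~\ref{thm:qstab} and~\ref{thm:barrier} match in the following sense. The matrix $\frac12\hK_t(\tau)$ formed from \eqref{eq:KQ} is an admissible $\mathcal L$ with $\ell=1$. Take square data, $k=1$, $t=1/\Lambda$, and $\eps^{2/3}<\tau<\eps^{-2/3}$. By interlacing, the first $n$ and the last $p$ eigenvalues of $\hK_t(\tau)$ exceed $\eps$ in modulus. Hence, $s_{\min}(\hK_t(\tau))\le\eps$ implies $d_j(\tau)\le4\min\{\eps\sqrt\kappa,\eps^{2/3}\}$ for some $j$.

\section{The conditioning of several pencils}\label{sec:cond}

We turn to first-order accuracy, where we can find the optimal order for every number of pencils. Fix the dimensions and finite $\kappa_X,\kappa_Y\ge1$, and put $\kappa=\kappa_X\kappa_Y$. Let $\mathcal T$ be the set of triplets with
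\[
 \|A\|,\|B\|,\|C\|\le1,\qquad s_{\min}([A\;B]^*)\ge1/\kappa_X,\qquad s_{\min}([A;C])\ge1/\kappa_Y .
\]
For pairs we take $\kappa_X=1$ and restrict $\mathcal T$ to $B=I$. Everything below applies to both choices.

A simple restricted singular value $\sigma\in(0,\infty)$ has vectors with
\begin{equation}\label{eq:vectors}
 Ay=\sigma Bu,\quad A^*x=\sigma C^*v,\quad B^*x=u,\quad Cy=v,\quad \|u\|=\|v\|=1 .
\end{equation}
Differentiating \eqref{eq:aug} shows that its first-order change is $\re(x^*\Delta A\,y-\sigma x^*\Delta B\,u-\sigma v^*\Delta C\,y)$. We measure its sensitivity by
\[
 c(\sigma)=(\|x\|+\sigma)(\|y\|+\sigma).
\]
This is the absolute condition number for perturbations of $A$, $B$, and $C$, plus $\sigma^2$. The extra term is less than one in the chordal metric, and corresponds to the chordal error in Theorem~\ref{thm:rstab}. For pairs, $\|x\|=1$ and $\|y\|\ge\sigma$, so $c(\sigma)$ is within a factor two of the condition number $(1+\sigma)\|y\|$ for perturbations of $A$ and $C$ alone.

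\begin{definition}\label{def:form}
A \emph{formulation} on $\mathcal T$ is a square pencil $\mathcal P=\cA-\lambda\cB$ of any order with the following properties.
\begin{enumerate}
\item The matrices $\cA$ and $\cB$ are continuously differentiable functions of the data. On $\mathcal T$, their derivatives in a direction $(\Delta A,\Delta B,\Delta C)$ have norms at most $2\max\{\|\Delta A\|,\|\Delta B\|,\|\Delta C\|\}$.
\item There are an open set $\mathcal U\subseteq\mathbb C$ and an injective $C^1$ function $\phi\colon(0,\infty)\to\mathcal U$ with $\phi'\ne0$, both independent of the data. On $\mathcal T$ the pencil is regular, and its eigenvalues in $\mathcal U$ are the images under $\phi$ of the finite positive restricted singular values, with the same algebraic multiplicities.
\end{enumerate}
If $\sigma$ is simple and $w_L$ and $w_R$ are left and right eigenvectors for $\lambda=\phi(\sigma)$, we put
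\[
 c_{\mathcal P}(\sigma)=\frac{(1+|\lambda|)\,\|w_L\|\,\|w_R\|}{|\phi'(\sigma)|\,|w_L^*\cB w_R|}.
\]
\end{definition}

This is the usual absolute condition number of $\lambda$ for unstructured perturbations of $\cA$ and $\cB$, converted to the scale of $\sigma$. The derivative bound fixes the overall scale of the pencil. Both \eqref{eq:aug} and \eqref{eq:free} are formulations as they stand. The pencil that attains the optimum is
\begin{equation}\label{eq:opt}
 \mathcal P_{a,b}(\lambda)=\begin{bmatrix}
 A&0&-a\lambda B&0\\ C&0&0&-a(1-\lambda)I\\
 0&A^*&0&-b\lambda C^*\\ 0&B^*&-b(1-\lambda)I&0\end{bmatrix},
 \qquad a,b>0,\quad\max\{a,b\}=1 .
\end{equation}
It has the same order as \eqref{eq:free} and contains no matrix products.

\begin{theorem}\label{thm:cond}
Let $k\ge1$ and $\Lambda=\kappa^{1/(2k)}$.
\begin{enumerate}
\item For arbitrary dimensions, let $\mathcal P_i$ be the pencil \eqref{eq:opt} with $a/b=\Lambda^{2i-1}/\kappa_Y$, for $i=1,\dots,k$. These are formulations with $\phi(\sigma)=\sigma/(1+\sigma)$. Every simple value $\sigma\in(0,\infty)$ of every member of $\mathcal T$ satisfies
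\[
 \min_i c_{\mathcal P_i}(\sigma)\le5\Lambda\,c(\sigma).
\]
\item Let $p=q=m=n\ge2$, and let $\mathcal P_1,\dots,\mathcal P_k$ be any formulations on $\mathcal T$. Then some real member of $\mathcal T$ has a simple value $\sigma\in(0,\infty)$ with
\[
 \min_i c_{\mathcal P_i}(\sigma)\ge\tfrac1{20}\Lambda\,c(\sigma).
\]
\end{enumerate}
\end{theorem}

The lower bound comes from the case of order two. Let $B=\diag(b_1,b_2)$ and $C=\diag(c_1,c_2)$ have positive diagonals, and let $A_0=\sigma_0BC$ with $\sigma_0>0$. For real symmetric $H=(h_{ij})$ of order two, define
\[
 \Delta(H)=B\begin{bmatrix}h_{11}&2h_{12}\\0&h_{22}\end{bmatrix}C .
\]
The values of $(A_0+\delta\Delta(H),B,C)$ are the singular values of $\sigma_0I+\delta B^{-1}\Delta(H)C^{-1}$. For $\delta\downarrow0$ they equal $\sigma_0+\delta\mu_i(H)+o(\delta)$. If $H=\xi\xi^T$ for a real unit vector $\xi$, then the larger value $\sigma_\xi(\delta)$ is simple for small $\delta>0$, and its vectors $u$ and $v$ can be taken to converge to $\xi$.

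\begin{lemma}\label{lem:double}
Let $\mathcal P$ satisfy Definition~\ref{def:form} for these fixed $B$ and $C$ and all real $A$ near $A_0$. Then $\gamma(\xi)=\lim_{\delta\downarrow0}c_{\mathcal P}(\sigma_\xi(\delta))$ exists in $(0,\infty]$, and all real unit vectors $\xi$ and $\eta$ satisfy
\[
 \gamma(\xi)\,\gamma(\eta)\ge\Big(\frac{\xi_1\eta_2+\xi_2\eta_1}{4b_1c_2}\Big)^2 .
\]
\end{lemma}
\begin{proof}
At $A_0$ the eigenvalue $\lambda_0=\phi(\sigma_0)$ has algebraic multiplicity two. If it is defective, then its eigenvectors satisfy $w_L^*\cB w_R=0$. The unit eigenvectors for $\sigma_\xi(\delta)$ can accumulate only at these, so $\gamma\equiv\infty$.

Suppose that $\lambda_0$ is semisimple. The two eigenvalues near $\lambda_0$ are separated from the others. Hence, there are matrices $R$ and $W$ with two columns, and $Z$ of order two, all $C^1$ in $A$, with
\[
 \cA R=\cB RZ,\qquad W^*\cA=ZW^*\cB,\qquad W^*\cB R=I .
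\]
We have $Z-\lambda_0I=W^*(\cA-\lambda_0\cB)R$, and at $A_0$ the columns of $R$ and $W$ are null vectors. Along $A_0+\delta\Delta(H)$ we therefore get $Z=\lambda_0I+\delta\phi'(\sigma_0)\Phi(H)+o(\delta)$, where
\begin{equation}\label{eq:Phi}
 \Phi(H)=\phi'(\sigma_0)^{-1}\,W^*\big(\cA'[\Delta(H)]-\lambda_0\cB'[\Delta(H)]\big)R
\end{equation}
and all matrices are evaluated at $A_0$. The map $\Phi$ is real linear, and the second part of Definition~\ref{def:form} shows that $\Phi(H)$ has the eigenvalues of $H$.

We claim that a change of the bases $R$ and $W$ makes $\Phi(H)=H$ for all $H$; this is a small case of Frobenius's description of linear preservers. A change of bases applies an arbitrary similarity to $\Phi$, so we may assume that $\Phi(J)=J$ for $J=\diag(1,-1)$. Polarization gives $\tr\Phi(H)\Phi(H')=\tr HH'$. With $H'=J$ and $\tr\Phi(H)=\tr H$, we see that $\Phi(H)$ and $H$ have the same diagonal. For $E=\mm0110$, the off-diagonal entries of $\Phi(E)$ then have product one, and a diagonal similarity gives $\Phi(E)=E$. The off-diagonal entries of any $\Phi(H)$ now have sum $2h_{12}$, by the trace identity with $H'=E$, and product $h_{12}^2$, by the determinant. So both equal $h_{12}$, as claimed.

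For $H=\xi\xi^T$, the eigenvectors for $\sigma_\xi(\delta)$ thus converge to $R\xi$ and $W\xi$. Hence,
\[
 \gamma(\xi)=\nu\|W\xi\|\|R\xi\|,\qquad \nu=(1+|\lambda_0|)/|\phi'(\sigma_0)| .
\]
On the other hand, $\|\Delta(E)\|=2b_1c_2$. So \eqref{eq:Phi} and the derivative bound give
\[
 |\xi_1\eta_2+\xi_2\eta_1|=|\eta^T\Phi(E)\xi|\le4b_1c_2\,\nu\|W\eta\|\|R\xi\| .
\]
Multiplying this by the same inequality with $\xi$ and $\eta$ exchanged proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
For the first part, eliminate the two identity blocks of \eqref{eq:opt}. Up to a nonzero constant, $\det\mathcal P_{a,b}(\lambda)$ is $(1-\lambda)^{m+n}$ times the determinant of \eqref{eq:aug} at $\lambda/(1-\lambda)$. On $\mathcal T$ the pencil \eqref{eq:aug} is regular, and its finite nonzero eigenvalues are the numbers $\pm\sigma$. So \eqref{eq:opt} is a formulation with $\mathcal U=\{0<\re\lambda<1\}$.

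Let $\lambda=\sigma/(1+\sigma)$. Substituting \eqref{eq:vectors} shows that
\begin{align*}
 w_R&=\big(a(1-\lambda)y,\ b(1-\lambda)x,\ u,\ v\big),\\
 w_L&=\big(b(1-\lambda)x,\ -b\lambda v,\ a(1-\lambda)y,\ -a\lambda u\big)
\end{align*}
are eigenvectors. Moreover, $\cB w_R=(aBu,-av,bC^*v,-bu)$, so $w_L^*\cB w_R=2ab$. Put $X=(1-\lambda)\|x\|+\lambda$ and $Y=(1-\lambda)\|y\|+\lambda$, so that $c(\sigma)=(1+\sigma)^2XY$. From \eqref{eq:vectors} we get $1\le\|x\|\le\kappa_X(1+\sigma)$ and $1\le\|y\|\le\kappa_Y(1+\sigma)$. Hence, $1\le X\le2\kappa_X$ and $1\le Y\le2\kappa_Y$. Since $\max\{a,b\}=1$,
\[
 \|w_L\|^2\le a^2Y^2+b^2X^2,\qquad \|w_R\|^2\le3(a^2Y^2+b^2X^2).
\]
With $\phi'(\sigma)=(1+\sigma)^{-2}$ we obtain
\[
 \frac{c_{\mathcal P_{a,b}}(\sigma)}{c(\sigma)}\le\sqrt3\Big(\frac{aY}{bX}+\frac{bX}{aY}\Big).
\]
The ratio $X/Y$ lies in $[1/(2\kappa_Y),2\kappa_X]$, and so is within a factor $2\Lambda$ of one of the $k$ ratios $a/b$. For that pencil the right side is at most $\sqrt3(2\Lambda+\frac12)\le5\Lambda$.

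For the second part, take $\sigma_0=\frac12$, $B=\diag(1/\kappa_X,1)$, and $C=\diag(1,1/\kappa_Y)$ in the construction before Lemma~\ref{lem:double}. Then $b_1c_2=1/\kappa$. If $q>2$, append the fixed direct summand $(0,I,I)$. The triplets with $A$ near $A_0$ lie in $\mathcal T$.

Let $\xi$ have positive entries and slope $s=\xi_2/\xi_1\in[1/\kappa_Y,\kappa_X]$. The vectors $x$ and $y$ of $\sigma_\xi(\delta)$ converge to $B^{-1}\xi$ and $C^{-1}\xi$. Their norms are at least one, and at most $\sqrt2\kappa_X\xi_1$ and $\sqrt2\kappa_Y\xi_2$, respectively. So $\lim c(\sigma_\xi(\delta))\le\frac92\kappa\xi_1\xi_2$. Let $L_i(s)$ be the limit of $c_{\mathcal P_i}/c$ along this path. Lemma~\ref{lem:double} gives
\[
 L_i(s)L_i(s')\ge\frac{(s+s')^2}{18^2\,ss'}\ge\frac1{18^2}\,\frac s{s'} .
\]
Consider the $k+1$ slopes $\Lambda^{2j}/\kappa_Y$ for $j=0,\dots,k$. For each $i$, the inequality allows $L_i<\Lambda/18$ for at most one $j$. Hence, some slope has $L_i\ge\Lambda/18$ for all $i$, and a sufficiently small $\delta$ gives the required triplet.
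\end{proof}

Thus the best single pencil loses a factor of order $\sqrt{\kappa_Y}$ for pairs and $\sqrt{\kappa_X\kappa_Y}$ for triplets. A number of fixed pencils of order $\log\kappa$ is necessary and sufficient for a bounded loss.

\section{Longer products and quotients}\label{sec:tree}

The tree of De Moor and Zha \cite{MZ91} contains a decomposition for every product $A_1^{s_1}\cdots A_h^{s_h}$ with $s_i=\pm1$, and \cite[Sec.~6]{Zwa19} gives a pencil for one such product with five factors. Definition~\ref{def:form} carries over to these products, with the factors as the data and the singular values of the product as the values. The unavoidable loss then grows exponentially with $h$.

\begin{corollary}\label{cor:tree}
Let $h\ge3$ and $\kappa>1$, and fix the signs $s_i$. Consider any formulation for $2\times2$ factors with $\|A_i\|\le1$ and $\|A_i^{-1}\|\le\kappa$. For some such factors and a simple singular value $\sigma$ of the product, $c_{\mathcal P}(\sigma)$ is at least $\kappa^{\lfloor(h-1)/2\rfloor}/(5h)$ times the absolute condition number of $\sigma$ with respect to the factors.
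\end{corollary}
\begin{proof}
If $h$ is even, fix the last factor at $I$. This leaves $2\ell+1$ factors, where $\ell=\lfloor(h-1)/2\rfloor$. Inverting the product does not change the ratio of the two condition numbers, so we may assume that the middle exponent is $+1$.

Let $1/\kappa<\rho<1$, and let the middle factor be $A_0=\rho I$. Choose each other factor from $\diag(1,\rho)$ and $\diag(\rho,1)$, so that the products to the left and to the right of $A_0$ are
\[
 B^{-1}=\beta\diag(1,\rho^\ell)\quad\text{and}\quad C^{-1}=\beta'\diag(\rho^\ell,1)
\]
for some $\beta,\beta'>0$. Then $A_0=\sigma_0BC$ with $\sigma_0=\beta\beta'\rho^{\ell+1}$, and $1/(b_1c_2)=\sigma_0\rho^{-\ell-1}$. By Lemma~\ref{lem:double}, $\gamma(e_j)\ge\sigma_0\rho^{-\ell-1}/4$ for $j=1$ or $j=2$. Along the corresponding path all factors remain diagonal, so the condition number of $\sigma$ is $\sigma\sum_i1/(A_i)_{jj}\le\sigma h/\rho$. The limit of the ratio is therefore at least $\rho^{-\ell}/(4h)$. It remains to take $\rho$ close to $1/\kappa$ and $\delta$ small.
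\end{proof}

\section{Conclusion}\label{sec:con}

The backward error of a quotient singular value is the maximum over all scalings of the modulus of one eigenvalue of a cross product--free matrix. In the worst case, one scaling retains two thirds of the digits in this backward error, and no polynomial pencil of bounded degree retains more. A logarithmic number of scalings, combined with Hermitian inertia counts, loses only a constant factor. For condition numbers, the optimal loss with $k$ fixed formulations has the order $\kappa^{1/(2k)}$.

These results have limits. The stability theorems treat one value at a time; they do not provide a single nearby pair for the whole computed list, and they do not treat singular vectors. For triplets we allow a chordal error in addition to the backward error. The lower bound in Theorem~\ref{thm:cond} is a first-order statement about individual eigenvalues, and it is attained near a double value. It does not cover pencils that are chosen after inspecting the data, or averages in which first-order errors cancel. We have not shown that the exponent $2k/(2k+1)$ of $\eps$ in Theorem~\ref{thm:qstab} is optimal for $k\ge2$, and we report no numerical experiments.

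Two questions seem the most natural next steps. Can the chordal error for triplets be absorbed into the data? And is there a version of Theorem~\ref{thm:inertia} with several scaling parameters that gives stable methods for the longer products of Section~\ref{sec:tree}?

\end{document}
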